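\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\co}[1]{\langle #1\rangle}

\begin{document}

\title{\textbf{The Exact Smoothness of Symmetric Functions of Real Roots}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric function of the eigenvalues of a symmetric matrix is as smooth in
the matrix as it is in the eigenvalues. We show that this holds because the
eigenvalues are real, and that no matrix is needed. Let $\lambda(y)$ list the
roots of a monic real-rooted polynomial of degree $n$ whose coefficients have
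H\"older smoothness $s$ in the parameter $y$, and let $f$ be a symmetric
function of smoothness $\kappa$. Then $f\circ\lambda$ has smoothness
$\min\{\kappa,s,\kappa s/n\}$, and this is best possible for all $\kappa$, $s$
and $n\ge2$. Bronshtein's theorem on Lipschitz roots is the case $\kappa=1$,
$s=n$. An estimate that is uniform in the order of the derivative shows that
nothing is lost in any Denjoy--Carleman class, quasianalytic or not, and gives a
Moser inequality in Sobolev spaces. The estimates hold for the invariant
functions of every compact linear group.
\end{abstract}

\noindent{\bf Keywords:} spectral functions, symmetric functions, hyperbolic
polynomials, Bronshtein's theorem, orbit spaces, Denjoy--Carleman classes.

\noindent{\bf Mathematics Subject Classification (2020):} primary: 26C10, 47A55;
secondary: 15A18, 26E10, 57S15.

\section{Introduction}

The purpose of this paper is to determine how smooth a symmetric function of the
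roots of a polynomial is, when the roots are real and the coefficients depend on
parameters. The model for the question comes from matrix analysis. Let $f$ be
invariant under permutations of its $n$ variables, and let $\lambda(X)$ list the
eigenvalues of a symmetric matrix $X$. The composition $f\circ\lambda$ is called
a {\it spectral function}. Although $\lambda$ has corners where eigenvalues
meet, $f\circ\lambda$ is as smooth as $f$. Ball \cite{Ball} proved this for
$C^\infty$, for $C^{k,\alpha}$ with $0<\alpha<1$, and for $C^k$ with $k\le2$.
Sylvester \cite{Syl} proved it for all $C^k$; see also \cite{Sil,GHR}. The first
two derivatives are computed in \cite{Lew,LS}. Sendov \cite{Sen1,Sen2} put the
inheritance of smoothness among the main questions of the subject, and built a
tensor calculus for the higher derivatives out of expansions of eigenvectors.

We show that the phenomenon does not depend on eigenvectors. Let $n\ge2$, let
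$\Omega\subset\R^p$ be open, and suppose that
\begin{equation}\label{poly}
P_y(z)=z^n-c_1(y)z^{n-1}+\cdots+(-1)^nc_n(y)
\end{equation}
has only real roots $\lambda(y)=(\lambda_1(y),\dots,\lambda_n(y))$ for each
$y\in\Omega$. Write $\Lip^s=C^{\ell,\alpha}$, where $s=\ell+\alpha$ and
$0<\alpha\le1$. Our main result says that, for symmetric $f$,
\begin{equation}\label{law}
c\in\Lip^s\ \mbox{ and }\ f\in\Lip^\kappa\quad\Longrightarrow\quad
f\circ\lambda\in\Lip^{\min\{\kappa,\,s,\,\kappa s/n\}},
\end{equation}
and that the exponent cannot be increased for any $\kappa$, $s$, $n$. Thus, once
the coefficients are in $C^{n-1,1}$, the composition behaves as if the roots
were as smooth as the coefficients. From this threshold on, if $c$ and $f$ are
both $C^k$, or both $k$ times differentiable at a point, or both in a given
Denjoy--Carleman class, then so is $f\circ\lambda$. The same implications hold
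for every representation of a compact Lie group, with $n$ replaced by the
largest degree of a generating invariant.

There are three natural ways to approach (\ref{law}), and each falls short. The
first is through the roots. Bronshtein \cite{Br79} showed that they are
Lipschitz when the coefficients are smooth enough. Wakabayashi \cite{Wak}
obtained the H\"older exponent $\min\{1,s/n\}$, and Parusi\'nski and Rainer
\cite{PR1,PR2} gave a new proof of the Lipschitz property for $C^{n-1,1}$
coefficients and extended it to compact groups. These results give (\ref{law})
for $\kappa\le1$; the survey \cite{PR3} describes the subject. One cannot
continue by the chain rule, since even for $C^\infty$ coefficients the roots may
admit no $C^{1,\alpha}$ parametrization \cite{BBCP}. Higher derivatives of one
particular symmetric function, $1/P_y(z)$ at a nonreal $z$, are estimated in
\cite{Br80}.

The second way is to write $f$ as a function $g$ of the elementary symmetric
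polynomials. This works for $C^\infty$ and analytic functions
\cite{Gl1,Sch,Luna}. In finite classes, however, $g$ has only a fraction $1/n$
of the derivatives of $f$ \cite{Bar}, and there is a similar loss in Gevrey
classes \cite{Br86}. Versions for other groups, again with a loss, are in
\cite{Rum,Rai}. By (\ref{law}), all the lost derivatives come back when $g$ is
composed with a smooth real-rooted family.

The third way is to realize $P_y$ as a characteristic polynomial and use the
theorems on spectral functions. This fails already for $n=2$. There are
nonnegative $C^\infty$ functions $\omega$ on $\R^4$ that are not sums of squares
of $C^2$ functions \cite{BBCP}, and then $z^2-\omega(y)$ is not the
characteristic polynomial of a $C^2$ family of symmetric matrices.

Our proof uses the induction of Parusi\'nski and Rainer, which magnifies the
roots until they separate and then splits the polynomial. At each step we
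subtract a Taylor polynomial from $f$, a device familiar from the theory of
composite functions \cite{Gl1,Sch}. The Taylor polynomial is a polynomial in the
coefficients, and the remainder is small enough to pay for the magnification.
For the estimate at all orders, the degree of the Taylor polynomial has to be
chosen according to the spread of the roots.

Section~\ref{s:not} fixes the notation, and Section~\ref{s:inv} quotes what we
need from invariant theory. Section~\ref{s:zoom} describes the magnification.
Section~\ref{s:fin} contains the main result, Theorem~\ref{main}, its $C^k$
form, Theorem~\ref{Ck}, and its sharpness, Theorem~\ref{sharp}. The estimate at
all orders is Theorem~\ref{all} in Section~\ref{s:all}. The last section returns
to roots and matrices.

\section{Notation and definitions}\label{s:not}

The closed unit ball of a Euclidean space $V$ is $B_V$, or simply $B$. By
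$|\nabla^ju|$ we mean the norm of the $j$-th derivative as a multilinear map. We
put $t_+=\max\{t,0\}$. For $k\ge2$, a map is {\it $k$ times differentiable at a
point} if its derivative of order $k-1$ exists near the point and is
differentiable at it.

\begin{definition}
Let $s=\ell+\alpha$, where $\ell\ge0$ is an integer and $0<\alpha\le1$. For a
$C^\ell$ map $u$ on a closed ball $D$ put
$$
[u]_{s,D}=\sup_{y\ne y'}\frac{|\nabla^\ell u(y)-\nabla^\ell u(y')|}{|y-y'|^\alpha},
\qquad
\|u\|_{s,D}=\max_{j\le\ell}\sup_D|\nabla^ju|+[u]_{s,D}.
$$
We omit $D$ when $D=B$. A map on an open set is in $\Lip^s$ if these norms are
locally finite. In particular $C^k\subset\Lip^k=C^{k-1,1}$.
\end{definition}

We use two standard facts. The first is the interpolation inequality
\begin{equation}\label{interp}
\|u\|_{s'}\le C\big(\sup_B|u|+[u]_s\big),\qquad 0<s'\le s.
\end{equation}
The second is that, if $\varphi$ is $C^\infty$ on a closed ball containing the
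values of $u$, then $\|\varphi\circ u\|_s$ is bounded in terms of $\|u\|_s$ and
of finitely many derivatives of $\varphi$ on that ball.

\begin{definition}
Let $1=M_0\le M_1\le\cdots$ be log-convex, that is, $M_l^2\le M_{l-1}M_{l+1}$. A
$C^\infty$ map $u$ is in the {\it Denjoy--Carleman class} $C^M$ if on each
compact set there is a $K$ with $|\nabla^lu|\le K^{l+1}\,l!\,M_l$ for all $l$.
\end{definition}

These classes contain the analytic maps and are closed under composition. The
Gevrey classes correspond to $M_l=l!^{\delta}$. We end the section with a
classical converse to Taylor's theorem.

\begin{lemma}\label{converse}
Let $\gamma>0$ and $u:B\to\R$. Suppose that for each $y_0\in\frac34B$ there is a
polynomial $Q_{y_0}$ of degree less than $\gamma$, with all derivatives at $y_0$
bounded by $K$, such that
$$
|u(y)-Q_{y_0}(y)|\le K|y-y_0|^\gamma\quad\mbox{for } |y-y_0|\le1/4.
$$
Then $\|u\|_{\gamma,B/2}\le CK$, where $C$ depends only on $\gamma$ and the
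dimension.
\end{lemma}

\begin{proof}
Write $\gamma=\ell+\alpha$ as above and put $u_j(y)=\nabla^jQ_y(y)$, so that
$u_0=u$. If $\delta=|y_1-y_0|\le1/8$, then $|Q_{y_1}-Q_{y_0}|\le CK\delta^\gamma$
on the ball of radius $\delta$ about $y_1$. All norms on polynomials of degree
at most $\ell$ are equivalent, so by scaling
$$
|u_j(y_1)-\nabla^jQ_{y_0}(y_1)|\le CK\delta^{\gamma-j},\qquad j\le\ell.
$$
For $j<\ell$ this says that $\nabla u_j(y_0)=u_{j+1}(y_0)$. For $j=\ell$ it says
that $|u_\ell(y_1)-u_\ell(y_0)|\le CK\delta^\alpha$.
\end{proof}

\section{Invariants and slices}\label{s:inv}

Let a compact Lie group $G$ act orthogonally on a Euclidean space $V$. Let
$\sigma=(\sigma_1,\dots,\sigma_m)$ be homogeneous generators of the algebra of
invariant polynomials, of degrees $d_i\ge1$. Throughout the paper, $d\ge2$ is an
integer with $d_i\le d$ for all $i$. The map $\sigma$ induces a homeomorphism
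from the orbit space $V/G$ onto $\sigma(V)\subset\R^m$.

\begin{definition}
A {\it family} is a continuous map $c$ from an open set $\Omega\subset\R^p$ to
$\R^m$, with values in $\sigma(V)$. For each $y$ we choose a point $x(y)$ with
$\sigma(x(y))=c(y)$; no regularity of $x(\cdot)$ is assumed. If $f$ is an
invariant function on an invariant open set containing these points, we put
$$
f[c](y)=f(x(y)).
$$
This does not depend on the choice of $x(y)$.
\end{definition}

In the main example $G$ permutes the coordinates of $\R^n$, the $\sigma_i$ are
the elementary symmetric polynomials, and $d=n$. A family is then a real-rooted
polynomial (\ref{poly}), and $f[c]=f\circ\lambda$. Note that, whenever $f$ is an
invariant polynomial, $f[c]$ is a polynomial in the components of $c$.

Write $V=V^G\oplus V'$, where $V^G$ is the space of fixed vectors and $V'$ is
its orthogonal complement. We call $\sigma$ {\it adapted} if it consists of
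orthonormal coordinates on $V^G$ and of generators of the invariants on $V'$,
including the squared norm of $V'$ when $V'\ne0$. Adapted generators of degree
at most $d$ exist, because the restrictions of the $\sigma_i$ to $V'$ generate
its invariants.

The next lemma is the slice theorem in the form due to Schwarz \cite{Sch} and
Luna \cite{Luna}. All three parts can be found in \cite[Section~2]{PR2}; see
Theorem~3, the sentence containing (2.6), and Lemma~3 there.

\begin{lemma}\label{slice}
Let $x\in V$, let $H$ be its isotropy group, and let $E$ be the orthogonal
complement of the tangent space to the orbit at $x$. Then:
\begin{enumerate}
\item The $H$-invariant polynomials on $E$ are generated in degrees at most $d$.
\item For each $\varepsilon>0$, the set $\sigma(x+\varepsilon B_E)$ is a
neighbourhood of $\sigma(x)$ in $\sigma(V)$.
\item Every $H$-invariant analytic germ at $0\in E$ has the form
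$\xi\mapsto g(\sigma(x+\xi))$, with $g$ analytic near $\sigma(x)$.
\end{enumerate}
\end{lemma}

Fix adapted generators $\tau$ for $(H,E)$, of degree at most $d$. By Part~3 and
homogeneity, for each small $\varepsilon$ there is an analytic map $\varphi$
with $\varphi(\sigma(x+\varepsilon\xi))=\tau(\xi)$ for $\xi\in B_E$. By Part~2,
if the values of $c$ are close enough to $\sigma(x)$, then $\varphi\circ c$ is a
family for $(H,E)$ with values in $\tau(B_E)$, and
\begin{equation}\label{pass}
f[c]=f'[\varphi\circ c],\qquad\mbox{where } f'(\xi)=f(x+\varepsilon\xi).
\end{equation}
In the main example this is elementary. The group $H$ permutes each block of
equal entries of $x$. A polynomial near $\prod(z-x_i)$ splits into monic
factors, one for each block, whose coefficients are analytic functions of its
own.

\begin{definition}
Let $\sigma$ be adapted. A {\it normalized family} is a continuous map from the
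closed unit ball of $\R^p$ to $\sigma(B_V)$.
\end{definition}

\begin{note}\label{local}
Our smoothness statements are local, and their hypotheses on $c$ survive
composition with an analytic map. To prove one of them at $y_0$, apply
(\ref{pass}) with $x=x(y_0)$ and a small $\varepsilon$, and then translate and
dilate the parameter. We may therefore assume that $y_0=0$, that $c$ is
normalized, that $x(0)=0$, and that $f$ is defined near $3B_V$. It also follows
that $d$ only needs to bound the degrees for the slices at the points $x(y)$.
\end{note}

Inductions on $G$ run over the pair (dimension, number of components), ordered
lexicographically, with $d$ fixed. A proper closed subgroup has a smaller pair.
Constants $C$ may depend on the representation, on $\sigma$, $d$, $p$, on the
smoothness exponents, and on the bound $A$ in the statement at hand. They do not
depend on $c$ or $f$.

\section{Magnification of a family}\label{s:zoom}

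Let $c$ be a normalized family in $\Lip^s$. Let $a$ be the component of $x(0)$
in $V^G$, and put
\begin{equation}\label{scales}
r=|x(0)-a|\le1,\qquad\theta=\max\{1,d/s\},\qquad\rho=r^\theta.
\end{equation}
In the main example every entry of $a$ is the mean of the roots at $y=0$, and
$r$ measures their spread. The reality of the roots enters through the next
lemma, a form of Glaeser's inequality \cite{Gl2}.

\begin{lemma}\label{move}
If $\|c\|_s\le A$, then $|x(y)-a|\le C(r+|y|^{1/\theta})$ for all $y\in B$.
\end{lemma}

\begin{proof}
Write $x(y)=w(y)+v(y)$ with $w(y)\in V^G$ and $v(y)\in V'$. The coordinates of
$w$ are components of $c$, so $|w(y)-a|\le C|y|^{\min\{1,s\}}$. If $V'\ne0$,
then $\omega=|v|^2$ is a nonnegative component of $c$. The linear terms cancel
in $\omega(y)+\omega(-y)$, and therefore
$$
\omega(y)\le\omega(y)+\omega(-y)\le2r^2+C|y|^{\min\{2,s\}}.
$$
It remains to note that $\min\{1,s/2\}\ge1/\theta$.
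\end{proof}

The following theorem is the reduction step of \cite{PR1,PR2}, carried out for
an arbitrary exponent $s$.

\begin{theorem}\label{zoom}
There is a finite set of pairs $(v,\varepsilon)$, with $v\in V'$ a unit vector
and $0<\varepsilon\le1/3$, and for all $s$ and $A$ there are constants $A'$ and
$\eta\in(0,1]$, such that the following holds. Let $c$ be normalized, with
$\|c\|_s\le A$ and $r>0$.
\begin{enumerate}
\item The map $\tilde c(u)=\sigma\big((x(\rho u)-a)/r\big)$, $u\in B$, satisfies
$\|\tilde c\|_s\le A'$.
\item For one of the pairs there is a map $\varphi$, holomorphic and bounded by
$A'$ on the complex ball of radius $1/A'$ about $\tilde c(0)$, such that
$c'(u)=\varphi(\tilde c(\eta u))$ is a normalized family for the slice $(H,E)$
at $v$, and $\|c'\|_s\le A'$. The subgroup $H$ is proper.
\item For every invariant function $h$ on $3B_V$, the function
$$
h'(\xi)=h\big(a+r(v+\varepsilon\xi)\big)
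$$
is defined and $H$-invariant on $3B_E$, and $h[c](\eta\rho u)=h'[c'](u)$ for
$u\in B$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{move}, $|\tilde c|\le C$ on $B$. Since $\sigma$ is adapted,
$\tilde c_i(u)$ differs from $r^{-d_i}c_i(\rho u)$ by a constant. Hence
$[\tilde c_i]_s\le Ar^{\theta s-d_i}\le A$, and Part~1 follows from
(\ref{interp}).

For each unit vector $v\in V'$ choose $\varepsilon\le1/3$ and $\varphi$ as in
(\ref{pass}). Choose $\delta_v>0$ so that $\varphi$ is holomorphic and bounded
on the complex ball of radius $3\delta_v$ about $\sigma(v)$, and so that the
points of $\sigma(V)$ in this ball lie in $\sigma(v+\varepsilon B_E)$. Finitely
many of the concentric open balls of radius $\delta_v$ cover the image of the
unit sphere of $V'$. They give our finite set. Let $\delta$ be the least of
their radii.

The point $\tilde c(0)$ lies in one of these balls, so the corresponding
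$\varphi$ is holomorphic and bounded within distance $2\delta$ of $\tilde c(0)$.
By Part~1 there is an $\eta$, independent of $c$, with
$|\tilde c(u)-\tilde c(0)|\le\delta$ for $|u|\le\eta$. This gives Part~2 after
enlarging $A'$. We have $H\ne G$ because $v\notin V^G$.

Finally, $|a+r(v+\varepsilon\xi)|\le3$ when $|\xi|\le3$. Since $a$ is fixed by
$G$, the function $x\mapsto h(a+rx)$ is invariant. Part~3 is (\ref{pass}) for
this function and the family $\tilde c(\eta\,\cdot)$.
\end{proof}

\section{Finitely many derivatives}\label{s:fin}

\subsection{The H\"older scale}

For $\kappa,s>0$ put
\begin{equation}\label{gamma}
\gamma=\min\{\kappa,\ s,\ \kappa s/d\}=\min\{s,\ \kappa/\theta\}.
\end{equation}
We first construct an expansion of $f[c]$ at a single point.

\begin{proposition}\label{expand}
Let $c$ be normalized with $\|c\|_s\le A$, and let $f$ be invariant with
$\|f\|_{\kappa,3B}\le1$. Then there is a polynomial $Q$ of degree less than
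$\gamma$, with coefficients bounded by $C$, such that
$$
|f[c](y)-Q(y)|\le C|y|^\gamma\quad\mbox{for all } y\in B.
$$
\end{proposition}

\begin{proof}
We use induction on $G$ and the notation (\ref{scales}). Write $f=T+R$, where
$T$ consists of the terms of degree less than $\kappa$ in the Taylor expansion
of $f$ at $a$. Both $T$ and $R$ are invariant, because $a$ is fixed by $G$.

The polynomial $T$ lies in a bounded subset of a finite-dimensional space of
invariant polynomials. Thus $T[c]$ is a polynomial in $c$ of bounded degree with
bounded coefficients, and $\|T[c]\|_s\le C$. As $\gamma\le s$, the function
$T[c]$ has an expansion of the required kind.

The remainder satisfies $[R]_{\kappa,3B}\le1$ and
\begin{equation}\label{rem}
|\nabla^jR(x)|\le C|x-a|^{\kappa-j},\qquad0\le j<\kappa,\quad x\in3B.
\end{equation}
Lemma~\ref{move} and the inequality $\kappa/\theta\ge\gamma$ give
\begin{equation}\label{far}
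|R[c](y)|\le C\max\{\rho,|y|\}^\gamma.
\end{equation}
If $r=0$, this finishes the proof. In particular it settles the case of a
trivial action, which starts the induction.

Let $r>0$ and apply Theorem~\ref{zoom} with $h=R$. The points
$a+r(v+\varepsilon\xi)$, $\xi\in3B_E$, are within $2r$ of $a$. So (\ref{rem})
gives
$$
\|R'\|_{\kappa,3B}\le Cr^\kappa\le C\rho^\gamma.
$$
The induction hypothesis applies to each of the finitely many slices. It yields
a polynomial $Q'$ of degree less than $\gamma$, with coefficients bounded by
$C\rho^\gamma$, such that
$$
|R'[c'](u)-Q'(u)|\le C\rho^\gamma|u|^\gamma,\qquad u\in B.
$$
Put $Q_1(y)=Q'(y/(\eta\rho))$. Its coefficients of degree $j<\gamma$ are at most
$C\rho^{\gamma-j}\le C$. For $|y|\le\eta\rho$ the last display says that
$|R[c](y)-Q_1(y)|\le C|y|^\gamma$. For $|y|>\eta\rho$ we estimate the two terms
separately. By (\ref{far}) we have $|R[c](y)|\le C|y|^\gamma$, while
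$$
|Q_1(y)|\le C\sum_{j<\gamma}\rho^{\gamma-j}|y|^j\le C|y|^\gamma.
$$
Adding the expansions of $T[c]$ and $R[c]$ completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $c$ be a family in $\Lip^s$ and let $f$ be an invariant function in
$\Lip^\kappa$. Then $f[c]\in\Lip^\gamma$, where
$\gamma=\min\{\kappa,s,\kappa s/d\}$. If $c$ is normalized and $\|c\|_s\le A$,
then
\begin{equation}\label{est}
\|f[c]\|_{\gamma,B/2}\le C\|f\|_{\kappa,3B}.
\end{equation}
\end{theorem}

\begin{proof}
By Note~\ref{local} it is enough to prove (\ref{est}). Apply
Proposition~\ref{expand} to the families $u\mapsto c(y_0+u/4)$ with
$y_0\in\frac34B$, and then use Lemma~\ref{converse}.
\end{proof}

\subsection{Derivatives of integer order}

\begin{theorem}\label{Ck}
Let $c$ be a family in $C^{d-1,1}$, let $f$ be invariant, and let $k\ge1$.
\begin{enumerate}
\item If $c$ and $f$ are $C^k$, then $f[c]$ is $C^k$.
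\item If $c$ is $k$ times differentiable at $y_0$ and $f$ is $k$ times
differentiable at $x(y_0)$, then $f[c]$ is $k$ times differentiable at $y_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We make the reductions of Note~\ref{local}. For Part~1, approximate $f$ in
$C^k(3B)$ by polynomials and average them over $G$. This gives invariant
polynomials $f_\nu\to f$ in $C^k(3B)$. Each $f_\nu[c]$ is a polynomial in $c$,
and so it is $C^k$. Apply (\ref{est}) to the differences of the $f_\nu$, with
$\kappa=k$ and $s=\max\{k,d\}$, so that $\gamma=k$. It shows that $f_\nu[c]$ is
a Cauchy sequence in $C^k(B/2)$. Its limit is $f[c]$.

We prove Part~2 by induction on $k$. Write $f=T+R$, where $T$ is the Taylor
polynomial of degree $k$ at $x(0)=0$. The function $T[c]$ is $k$ times
differentiable at $0$. We show that $R[c]$ is too, with $k$-th derivative zero.
By Lemma~\ref{move} there is a $K$ with $|x(y)|\le K|y|$. For $k=1$ this gives
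$R[c](y)=o(|y|)$, as required.

Let $k\ge2$. By induction, $R[c]$ is $k-1$ times differentiable at every point
near $0$. Put $s=\max\{d,k-1\}$, so that $c\in\Lip^s$ near $0$. For small
$\delta>0$ define
$$
c_\delta(u)=\sigma\big(x(\delta u)/(K\delta)\big),\qquad R_\delta(x)=R(K\delta x).
$$
The family $c_\delta$ is normalized, with components
$(K\delta)^{-d_i}c_i(\delta u)$. Since $s\ge d_i$, inequality (\ref{interp})
shows that $\|c_\delta\|_s$ stays bounded as $\delta\to0$. Since
$\nabla^jR(x)=o(|x|^{k-j})$ for $j\le k-1$, we have
$\|R_\delta\|_{k-1,3B}=o(\delta^k)$. Now $R_\delta[c_\delta](u)=R[c](\delta u)$,
so (\ref{est}) with $\kappa=\gamma=k-1$ gives
$$
\sup_{|y|<\delta/2}|\nabla^{k-1}(R[c])(y)|=o(\delta).
$$
Thus $\nabla^{k-1}(R[c])$ vanishes at $0$ and has derivative zero there.
\end{proof}

\begin{note}
The proof tells how to compute $\nabla^k(f\circ\lambda)(y_0)$ at multiple roots.
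Split $P_y$ near $y_0$ into monic factors, one for each block of equal entries
of $\lambda(y_0)$. The Taylor polynomial of degree $k$ of $f$ at $\lambda(y_0)$
is symmetric within each block, so it is a polynomial in the coefficients of the
factors. Differentiate that expression $k$ times at $y_0$.
\end{note}

\subsection{Sharpness}

\begin{lemma}\label{chirp}
Let $b>0$ and $\theta>1$, and let $\psi$ be smooth and periodic. Put
$u(t)=t^b\psi(t^{1-\theta})$ for $t>0$ and $u(t)=0$ for $t\le0$. Then
$u\in\Lip^{b/\theta}$. If $\psi$ is not constant, then $\|u\|_{\beta,[0,1]}$ is
not finite for any $\beta>b/\theta$.
\end{lemma}

\begin{proof}
Write $b/\theta=\ell+\alpha$ with $0<\alpha\le1$. On $(0,1]$ we have
$|u^{(j)}(t)|\le Ct^{b-j\theta}$, so $u\in C^\ell$. Let $0\le t'<t\le1$. If
$t-t'\ge t^\theta/2$, then $|u^{(\ell)}(t)-u^{(\ell)}(t')|\le Ct^{\alpha\theta}$.
Otherwise $t'\ge t/2$, and the mean value theorem gives the bound
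$Ct^{(\alpha-1)\theta}(t-t')$. In each case the bound is at most
$C(t-t')^\alpha$.

Let $t_\nu\to0$ be such that each $t_\nu^{1-\theta}$ is a period of $\psi$. The
functions $w\mapsto t_\nu^{-b}u(t_\nu+t_\nu^\theta w)$ converge to
$\psi((1-\theta)w)$, uniformly on compact sets. If $\|u\|_{\beta,[0,1]}$ is
finite and $\beta>b/\theta$, their seminorms of order $\beta$ are
$O(t_\nu^{\theta\beta-b})$ and tend to zero. The limit is then a polynomial, so
$\psi$ is constant.
\end{proof}

\begin{theorem}\label{sharp}
Suppose that there is a smooth arc $v:[-1,1]\to V$ along which the invariant
polynomials of degree less than $d$ are constant and $\sigma$ is not. This holds
whenever the $\sigma_i$ are algebraically independent and $d=\max d_i$, in
particular for real-rooted polynomials of degree $n=d$. Then for all
$\kappa,s>0$ there are a one-parameter family $c\in\Lip^s$ and an invariant
$f\in\Lip^\kappa$ such that $f[c]\notin\Lip^\beta$ for every
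$\beta>\min\{\kappa,s,\kappa s/d\}$.
\end{theorem}

\begin{proof}
If the $\sigma_i$ are algebraically independent, then $\sigma$ is a submersion
at some point. Near it we can vary one generator of degree $d$ and keep the
others fixed, which gives the arc.

Let $x_0$ be a unit vector. If $\gamma=s$, choose $u\in\Lip^s$ with $|u|<1$ that
lies in no smaller class of the scale, and take $c=\sigma((1+u)x_0)$ and
$f(x)=|x|$ on $V\setminus\{0\}$. If $\gamma=\kappa$, choose such a $u$ in
$\Lip^\kappa$ on $(-1,1)$, and take $c(t)=\sigma((1+t)x_0)$ and $f(x)=u(|x|-1)$.

In the remaining case $\gamma=\kappa s/d$ and $\theta=d/s>1$. Passing to a
subarc, we may assume that $v$ avoids $0$. Put
$$
c(t)=\sigma\big(t\,v(\sin t^{1-\theta})\big)\ \mbox{ for } t>0,\qquad
c(t)=\sigma(t\,v(0))\ \mbox{ for } t\le0.
$$
The components of degree less than $d$ are polynomials in $t$. Each of the
others is a polynomial plus a function from Lemma~\ref{chirp} with $b=d$. Thus
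$c\in\Lip^s$.

At least one of the functions $|x|^\kappa$ and $|x|^{\kappa-d_i}\sigma_i(x)$ is
not constant along $v$. Call it $f$, and put $f(0)=0$. It is invariant, smooth
away from $0$ and positively homogeneous of degree $\kappa$, so
$f\in\Lip^\kappa$. For $t>0$ we have
$f[c](t)=t^\kappa f(v(\sin t^{1-\theta}))$. By Lemma~\ref{chirp} this is not in
$\Lip^\beta$ for any $\beta>\kappa/\theta=\gamma$.
\end{proof}

\begin{note}
For polynomials one can take $v_j(w)=\cos((w+2\pi j)/n)$. These numbers are the
roots of the Chebyshev polynomial of degree $n$ minus $\cos w$. Theorem~\ref{sharp}
also shows that in Theorem~\ref{Ck}, for each $k<n$, the class $C^{n-1,1}$
cannot be replaced by $C^{n-1,\alpha}$ with $\alpha<1$: take $s=n-1+\alpha$ and
$k<\kappa<kn/s$. Finally, the roots must be real on an open set of parameters.
For $z^2-t$ on $t\ge0$, the function $|\lambda_1-\lambda_2|^\kappa$ equals
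$(4t)^{\kappa/2}$.
\end{note}

\section{An estimate at all orders}\label{s:all}

If $x(\cdot)$ were as smooth as $c$, the chain rule would bound the $k$-th
Taylor coefficient of $f[c]$ with a constant that grows only exponentially in
$k$. In this section we prove the same bound for every family. For a function of
one variable we write $\co{u}_l=u^{(l)}(0)/l!$.

\begin{lemma}\label{coeff}
There is a constant $C$ such that every homogeneous invariant polynomial $F$ of
degree $j\ge1$ can be written as $F=\sum g_\alpha\sigma^\alpha$, where the sum
is over multi-indices with $\sum_i\alpha_id_i=j$, and
$\sum|g_\alpha|\le C^j\sup_B|F|$.
\end{lemma}

\begin{proof}
The least possible value of $\sum|g_\alpha|$ defines a norm $\|F\|_*$ on the
invariants of degree $j$. Let $F_j$ maximize it subject to $\sup_B|F_j|\le1$. By
polarization, $|F_j|\le C^j$ on the complex unit ball, so $\sum_jF_j$ is an
invariant analytic germ at $0$. By Part~3 of Lemma~\ref{slice}, with $x=0$, it
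equals $\sum g_\alpha\sigma^\alpha$, where $|g_\alpha|\le K^{|\alpha|}$ for some
$K\ge1$. Comparing homogeneous parts gives $\|F_j\|_*\le2^{j+m}K^j$.
\end{proof}

\begin{definition}
Let $k\ge d$. A positive sequence $M_0,\dots,M_k$ is {\it admissible} if it is
log-convex and $M_0=\cdots=M_d=1$.
\end{definition}

An admissible sequence is nondecreasing. With $L_j=M_{d+j}$, log-convexity gives
\begin{equation}\label{super}
M_l=L_{(l-d)_+},\qquad L_iL_j\le L_{i+j},\qquad M_iM_j\le M_{i+j},
\end{equation}
whenever the indices are in range.

\begin{theorem}\label{all}
For every $A$ there is a constant $C$, independent of $k$ and $M$, with the
following property. Let $k\ge d$ and let $M_0,\dots,M_k$ be admissible. Let $c$
be a normalized family on $[-1,1]$, $k$ times differentiable at $0$, and let $f$
be an invariant polynomial. Suppose that
$$
\|c\|_d\le A,\qquad|\co{c}_l|\le A^lM_l\ \ (1\le l\le k),\qquad
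\sup_{3B}|\nabla^jf|\le j!\,M_j\ \ (0\le j\le k).
$$
Then $|\co{f[c]}_k|\le C^kM_k$.
\end{theorem}

\begin{proof}
We use induction on $G$. No constant in this proof depends on $k$ or $M$. Take
$s=d$ in (\ref{scales}), so that $\theta=1$ and $\rho=r$.

If $r>0$, the sequence $\mu_j=r^jM_j$ is log-convex, and it is nonincreasing for
$j\le d$. So there is an $N$ with $d\le N\le k$ such that $\mu_j$ is
nonincreasing for $j\le N$ and nondecreasing for $j\ge N$. If $r=0$, put $N=k$.
In both cases, with $0^0=1$,
\begin{equation}\label{down}
r^eM_j\le M_{j-e}\quad\mbox{for } 0\le e\le j\le N.
\end{equation}
Write $f=T+R$, where $T$ is the Taylor polynomial of degree $N$ at $a$.

\medskip\noindent{\bf Step 1. The Taylor polynomial.}
The map $b(t)=\sigma(x(t)-a)$ differs from $c$ by a constant. We claim that
\begin{equation}\label{b}
|\co{b_i}_l|\le C^{l+1}r^{(d_i-l)_+}M_l,\qquad0\le l\le k.
\end{equation}
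For $l\ge d_i$ this is the hypothesis. For $l<d_i$ and $r>0$ it follows from
Part~1 of Theorem~\ref{zoom}, since $\tilde c_i(u)=r^{-d_i}b_i(ru)$. For $l<d_i$
and $r=0$ it holds because $b_i(t)=O(|t|^{d_i})$ by Lemma~\ref{move}.

Write $T(a+x)=\sum_{j\le N}T_j(x)$, with $T_j$ homogeneous of degree $j$. Then
$T_j$ is invariant and $|T_j|\le M_j$ on $B$. The constant $T_0$ does not
contribute to $\co{T[c]}_k$. For $j\ge1$, Lemma~\ref{coeff} expresses
$T_j(x(t)-a)$ as a linear combination of products
$$
b_{i_1}\cdots b_{i_\nu},\qquad d_{i_1}+\cdots+d_{i_\nu}=j,
$$
whose coefficients have absolute values with sum at most $C^jM_j$. Since
$\nu\le k$, the $k$-th Taylor coefficient of such a product is a sum of at most
$4^k$ terms, indexed by the decompositions $k=l_1+\cdots+l_\nu$. By (\ref{b}),
each term is at most
$$
C^{2k}\,r^e\prod_{q=1}^\nu M_{l_q},\qquad\mbox{where } e=\sum_q(d_{i_q}-l_q)_+.
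$$
Put $j'=j-e=\sum_q\min\{d_{i_q},l_q\}$, so that $k-j'=\sum_q(l_q-d_{i_q})_+$. By
(\ref{down}) and (\ref{super}),
\begin{equation}\label{prod}
M_j\,r^e\prod_qM_{l_q}\le L_{(j'-d)_+}\prod_qL_{(l_q-d)_+}.
\end{equation}
The indices on the right add up to at most $k-d$. Indeed, if $j'\ge d$, their
sum is at most $(j'-d)+(k-j')$. If $j'<d$, their sum is $\sum_q(l_q-d)_+$, and
this is at most $k-d$ because $\sum_ql_q=k\ge d$. Hence (\ref{prod}) is at most
$L_{k-d}=M_k$. Summing over $j$, we obtain $|\co{T[c]}_k|\le C^kM_k$.

\medskip\noindent{\bf Step 2. The remainder.}
If $r=0$, the polynomial $R$ vanishes to order $k+1$ at $a$, and
$|x(t)-a|\le C|t|$. So $\co{R[c]}_k=0$, and we are done. This includes the case
of a trivial action.

Let $r>0$, and define a new admissible sequence by
$$
M'_j=1\ \mbox{ for } j\le N,\qquad M'_j=\mu_j/\mu_N\ \mbox{ for } j\ge N.
$$
We check the hypotheses of the theorem for $M'$ and for the family $c'$ and the
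polynomial $R'$ given by Theorem~\ref{zoom}. By (\ref{b}),
$$
|\co{\tilde c_i}_l|=r^{l-d_i}|\co{b_i}_l|\le C^{l+1}r^{(l-d)_+}M_l\le C^{l+1}M'_l.
$$
The last inequality is clear for $l\le d$. For $l\ge d$ it reads
$\mu_l/\mu_d\le M'_l$, which holds by the choice of $N$.

Put $\zeta(u)=\tilde c(\eta u)-\tilde c(0)$. Near $u=0$ we have
$c'=\sum_\alpha\varphi_\alpha\zeta^\alpha$, with
$|\varphi_\alpha|\le C^{|\alpha|+1}$ by Cauchy's inequalities. Only multi-indices
with $|\alpha|\le l$ contribute to $\co{c'}_l$, and there are at most $2^{l+m}$
of them. For $l\ge1$, each $\co{\zeta^\alpha}_l$ is a sum of at most $2^l$
products, and each product is at most $C^lM'_l$ by (\ref{super}). Therefore
$|\co{c'}_l|\le C^lM'_l$ for $1\le l\le k$. We also have $\|c'\|_d\le A'$.

Next, $|\nabla^NR|\le2\,N!\,M_N$ on $3B$, and the derivatives of $R$ of lower
order vanish at $a$. Hence
$$
\frac{|\nabla^jR(x)|}{j!}\le2\binom NjM_N|x-a|^{N-j},\qquad j\le N,
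$$
while $\nabla^jR=\nabla^jf$ for $j>N$. In the definition of $R'$ we have
$|x-a|\le2r$, and each derivative brings a factor $\varepsilon r\le r$. Thus
$$
\sup_{3B}|\nabla^jR'|\le2\cdot4^k\mu_N\,j!\,M'_j,\qquad0\le j\le k.
$$
The induction hypothesis, applied to $c'$ and $R'/(2\cdot4^k\mu_N)$, now gives
$$
(\eta r)^k|\co{R[c]}_k|=|\co{R'[c']}_k|\le C^k\mu_NM'_k=C^kr^kM_k.
$$
The factor $r^k$ cancels, and the proof is complete.
\end{proof}

\begin{theorem}\label{DC}
Let $C^M$ be any Denjoy--Carleman class. If a family $c$ and an invariant
function $f$ are in $C^M$, then so is $f[c]$.
\end{theorem}

\begin{proof}
We make the reductions of Note~\ref{local}. Choose $\Lambda\ge1$ with
$M_l\le\Lambda^l$ for $l\le d$. The sequence $\max\{1,\Lambda^{-l}M_l\}$ is
log-convex and defines the same class, so we may assume that
$M_0=\cdots=M_d=1$. Let $K\ge1$ be a constant as in the definition of $C^M$,
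valid for $c$ on $B$ and for $f$ on $3B$.

Fix $k\ge d$. As in the proof of Theorem~\ref{Ck}, there are invariant
polynomials $f_\nu\to f$ in $C^k(3B)$, and $f_\nu[c]\to f[c]$ in $C^k(B/2)$. For
$y\in B/2$ and a unit vector $w$, apply Theorem~\ref{all} to the family
$t\mapsto c(y+tw/2)$ and to $f_\nu/(2K^{k+1})$, with $\nu$ large. In the limit we
get $|\partial_w^k(f[c])(y)|\le C^k\,k!\,M_k$, with $C$ independent of $k$, $y$
and $w$. Polarization bounds $|\nabla^k(f[c])|$ at the cost of another
exponential factor.
\end{proof}

Theorem~\ref{all} uses the derivatives of $c$ of order above $d$ at one point
only. This leads to an inequality of Moser type.

\begin{theorem}\label{sob}
Let $k>d$ and $1\le q\le\infty$. If a family $c$ is in
$C^{d-1,1}\cap W^{k,q}_{\rm loc}$ and $f$ is invariant and $C^k$, then
$f[c]\in W^{k,q}_{\rm loc}$. If $c$ is normalized and $\|c\|_d\le A$, then
\begin{equation}\label{moser}
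\|f[c]\|_{W^{k,q}(B/2)}\le C\|f\|_{k,3B}\big(1+\|c\|_{W^{k,q}(B)}\big).
\end{equation}
\end{theorem}

\begin{proof}
Bounded maps in $W^{k,q}_{\rm loc}$ are stable under composition with smooth
maps, so Note~\ref{local} applies. By approximation it is enough to prove
(\ref{moser}) when $f$ is a polynomial. In that case $f[c]$ is a polynomial in
$c$ and lies in $W^{k,q}(B)$. Put
$$
K(y)=1+\max_{d<l\le k}|\nabla^lc(y)|^{1/(l-d)}.
$$
Fix a unit vector $w$. For almost every $y\in B/2$, the restrictions of $c$ and
$f[c]$ to the line $t\mapsto y+tw/2$ are $k$ times differentiable at $0$, with
derivatives given by the weak derivatives at $y$. Theorem~\ref{all}, with
$M_l=K(y)^{(l-d)_+}$, gives
$$
|\partial_w^k(f[c])(y)|\le C\|f\|_{k,3B}\,K(y)^{k-d}.
$$
Finitely many directions $w$ determine $\nabla^k(f[c])$. The
Gagliardo--Nirenberg inequality \cite{Nir} on $B$ states that
$$
\|\nabla^ju\|_{L^{qJ/j}}\le C\|u\|_{L^\infty}^{1-j/J}\|u\|_{W^{J,q}}^{j/J},
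\qquad1\le j\le J.
$$
With $u=\nabla^dc$ and $J=k-d$, it shows that
$\|K^{k-d}\|_{L^q(B)}\le C(1+\|c\|_{W^{k,q}(B)})$. This bounds the derivatives
of order $k$. Together with $|f[c]|\le\sup_B|f|$ it proves (\ref{moser}).
\end{proof}

\section{Roots, matrices, and restrictions}

For the permutation group, the invariants of the slice at $x$ are generated in
degrees up to the largest number of equal entries of $x$. By Note~\ref{local},
our theorems take the following form.

\begin{corollary}\label{roots}
Suppose that the roots of (\ref{poly}) are real and have multiplicity at most
$d$, where $2\le d\le n$. Let $f$ be symmetric.
\begin{enumerate}
\item If $c\in\Lip^s$ and $f\in\Lip^\kappa$, then
$f\circ\lambda\in\Lip^{\min\{\kappa,s,\kappa s/d\}}$.
\item If $c\in C^k\cap C^{d-1,1}$ and $f\in C^k$, then $f\circ\lambda\in C^k$.
\item If $c$ and $f$ are in $C^M$, then $f\circ\lambda\in C^M$.
\end{enumerate}
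\end{corollary}

This applies, in particular, to the eigenvalue map of any hyperbolic polynomial
in the sense of G\aa rding, studied in \cite{BGLS}. There the coefficients $c_j$
are polynomials, so $f\circ\lambda$ inherits each of these classes from $f$.
Spectral functions are the case of the determinant. The next corollary concerns
matrices that need not be symmetric, or even diagonalizable.

\begin{corollary}
Let $X(y)$ be $n\times n$ matrices with real eigenvalues and with entries in
$C^k\cap C^{n-1,1}$. If $g\in C^{k+n-1}(\R)$, then $y\mapsto g(X(y))$ is $C^k$.
The number $k+n-1$ cannot be lowered.
\end{corollary}

\begin{proof}
We have $g(X)=\sum_{j<n}f_j(\lambda(X))X^j$, where $\sum_jf_j(x)z^j$ is the
Hermite interpolation polynomial of $g$ at $x_1,\dots,x_n$. The functions $f_j$
are symmetric. By Newton's formula they are combinations, with polynomial
coefficients, of divided differences of $g$ of order at most $n-1$. So they are
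$C^k$, and Corollary~\ref{roots} applies. For the last claim, let $X(y)$ be a
Jordan block with eigenvalue $y$. One entry of $g(X(y))$ is then
$g^{(n-1)}(y)/(n-1)!$.
\end{proof}

Finally, a restriction theorem for invariant polynomials implies the same
theorem in each of our classes.

\begin{corollary}
Let $\Sigma\subset V$ be a subspace that meets every $G$-orbit. Suppose that a
compact Lie group $\Gamma$ acts orthogonally on $\Sigma$, and that its invariant
polynomials are exactly the restrictions of the $G$-invariant polynomials. Then
a $G$-invariant function $F$ on $V$ is in $C^k$, $\Lip^\kappa$ or $C^M$ if, and
only if, its restriction $f$ to $\Sigma$ is in the same class.
\end{corollary}

\begin{proof}
One direction is clear. For the other, note that two points of a $\Gamma$-orbit
have the same $G$-invariants, so they lie on one $G$-orbit. Hence $f$ is
$\Gamma$-invariant. Let $\tau$ be generators for $(\Gamma,\Sigma)$, and extend
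them to a $G$-invariant polynomial map $c$ on $V$. Since $\Sigma$ meets every
orbit, $c(V)=\tau(\Sigma)$ and $F=f[c]$. Now apply Theorems~\ref{main},
\ref{Ck} and \ref{DC}.
\end{proof}

The hypothesis holds for the sections of all polar representations
\cite{DK,Ter}. The diagonal matrices inside the symmetric matrices are one
example. Thus a spectral function belongs to a given Denjoy--Carleman class
exactly when its symmetric function does.

\begin{thebibliography}{99}

\bibitem{Ball} J.~M. Ball, Differentiability properties of symmetric and
isotropic functions, {\it Duke Math. J.} 51 (1984), 699--728.

\bibitem{Bar} G.~Barban\c{c}on, Th\'eor\`eme de Newton pour les fonctions de
classe $C^r$, {\it Ann. Sci. \'Ecole Norm. Sup.} (4) 5 (1972), 435--457.

\bibitem{BGLS} H.~H. Bauschke, O.~G\"uler, A.~S. Lewis and H.~S. Sendov,
Hyperbolic polynomials and convex analysis, {\it Canad. J. Math.} 53 (2001),
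470--488.

\bibitem{BBCP} J.-M. Bony, F.~Broglia, F.~Colombini and L.~Pernazza, Nonnegative
functions as squares or sums of squares, {\it J. Funct. Anal.} 232 (2006),
137--147.

\bibitem{Br79} M.~D. Bronshtein, Smoothness of roots of polynomials depending on
parameters, {\it Sibirsk. Mat. Zh.} 20 (1979), 493--501.

\bibitem{Br80} M.~D. Bronshtein, The Cauchy problem for hyperbolic operators
with characteristics of variable multiplicity, {\it Trudy Moskov. Mat. Obshch.}
41 (1980), 83--99.

\bibitem{Br86} M.~D. Bronshtein, Representation of symmetric functions in
Gevrey--Carleman spaces, {\it Zap. Nauchn. Sem. LOMI} 149 (1986), 116--126.

\bibitem{DK} J.~Dadok and V.~Kac, Polar representations, {\it J. Algebra} 92
(1985), 504--524.

\bibitem{Gl1} G.~Glaeser, Fonctions compos\'ees diff\'erentiables, {\it Ann. of
Math.} 77 (1963), 193--209.

\bibitem{Gl2} G.~Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, {\it
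Ann. Inst. Fourier} 13 (1963), 203--210.

\bibitem{GHR} Y.~Grabovsky, O.~Hijab and I.~Rivin, Differentiability of
functions of matrices, arXiv:math/0310086.

\bibitem{Lew} A.~S. Lewis, Derivatives of spectral functions, {\it Math. Oper.
Res.} 21 (1996), 576--588.

\bibitem{LS} A.~S. Lewis and H.~S. Sendov, Twice differentiable spectral
functions, {\it SIAM J. Matrix Anal. Appl.} 23 (2001), 368--386.

\bibitem{Luna} D.~Luna, Fonctions diff\'erentiables invariantes sous
l'op\'eration d'un groupe r\'eductif, {\it Ann. Inst. Fourier} 26 (1976),
33--49.

\bibitem{Nir} L.~Nirenberg, On elliptic partial differential equations, {\it
Ann. Scuola Norm. Sup. Pisa} (3) 13 (1959), 115--162.

\bibitem{PR1} A.~Parusi\'nski and A.~Rainer, A new proof of Bronshtein's
theorem, arXiv:1309.2150.

\bibitem{PR2} A.~Parusi\'nski and A.~Rainer, Lifting differentiable curves from
orbit spaces, {\it Transform. Groups} 21 (2016), 153--179; arXiv:1406.2485.

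\bibitem{PR3} A.~Parusi\'nski and A.~Rainer, Perturbation theory of polynomials
and linear operators, arXiv:2308.01299.

\bibitem{Rai} A.~Rainer, Invariant functions in Denjoy--Carleman classes,
arXiv:0711.3163.

\bibitem{Rum} M.~Rumberger, Finitely differentiable invariants, {\it Math. Z.}
229 (1998), 675--694.

\bibitem{Sch} G.~W. Schwarz, Smooth functions invariant under the action of a
compact Lie group, {\it Topology} 14 (1975), 63--68.

\bibitem{Sen1} H.~S. Sendov, Interactions between the generalized Hadamard
product and the eigenvalues of symmetric matrices, arXiv:math/0404348.

\bibitem{Sen2} H.~S. Sendov, On the higher-order derivatives of spectral
functions: two special cases, arXiv:math/0404349.

\bibitem{Sil} M.~\v{S}ilhav\'y, Differentiability properties of isotropic
functions, {\it Duke Math. J.} 104 (2000), 367--373.

\bibitem{Syl} J.~Sylvester, On the differentiability of $O(n)$ invariant
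functions of symmetric matrices, {\it Duke Math. J.} 52 (1985), 475--483.

\bibitem{Ter} C.-L. Terng, Isoparametric submanifolds and their Coxeter groups,
{\it J. Differential Geom.} 21 (1985), 79--107.

\bibitem{Wak} S.~Wakabayashi, Remarks on hyperbolic polynomials, {\it Tsukuba J.
Math.} 10 (1986), 17--28.

\end{thebibliography}

\end{document}
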